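\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Restore}{\mathrm{Restore}}
\newcommand{\Cycle}{\mathrm{Cycle}}
\newcommand{\Solve}{\mathrm{Solve}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Low-rank iterations at almost the conjugate gradient rate\\
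for the symmetric generalized Lyapunov equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cost of computing low-rank solutions to the stable
generalized Lyapunov equation, when the Lyapunov operator and the correction are
self-adjoint and the constant term is positive semidefinite. It is shown that,
in exact arithmetic and given spectral bounds, the square-root dependence of
conjugate gradients on the condition number $\kappa$ can almost be retained at a
fixed rank. For any $r$, a deterministic iteration with approximations of rank
at most $r$ multiplies each coefficient matrix by
$r\kappa^{1/2+o(1)}\log^2(r/\varepsilon)$ vectors. Its relative error in the
Frobenius norm is at most $\varepsilon$ plus $\kappa^{1+o(1)}$ times the best
relative error of rank $r$. A variant with shifted solves has a cost
proportional to $(1-\rho)^{-1/2-o(1)}$, where $\rho$ is the convergence factor
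of the fixed-point iteration. The main tool is a step of BIRKA, which makes the
residual of a low-rank approximation positive semidefinite at an arbitrarily
small loss in the energy norm. Lastly, methods that build their search space
from products and shifted solves are shown to need
$\Omega(r\sqrt\kappa/\log\kappa)$ products in the worst case.
\end{abstract}

\section{Introduction}\label{sect:intro}
We consider the \emph{generalized Lyapunov equation}
\begin{equation}\label{eq:main}
\Lop(X)+\Pi(X)+BB^T=0,\qquad
\Lop(X):=AX+XA^T,\qquad \Pi(X):=\sum_{i=1}^m N_iXN_i^T,
\end{equation}
with $A,N_1,\dots,N_m\in\RR^{n\times n}$, $m\ge1$, and
$0\ne B\in\RR^{n\times p}$. Its solution is the controllability Gramian of a
bilinear or stochastic control system \cite{BennerDamm}. Throughout the paper we
assume that
\begin{equation}\label{eq:assume}
A=A^T\prec0,\qquad \Pi\text{ is self-adjoint},\qquad
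\rho:=\rho(\Lop^{-1}\Pi)<1,
\end{equation}
where $\rho(\cdot)$ is the spectral radius and adjoints refer to
$\langle Y,Z\rangle=\trace(Y^TZ)$. The second condition holds if each $N_i$ is
symmetric or skew-symmetric. In particular, \eqref{eq:assume} covers the
symmetric case of Breiten and Ringh \cite{BreitenRingh}. No assumption is made
on the ranks of the $N_i$ or on their commutators with $A$.

Under \eqref{eq:assume}, equation \eqref{eq:main} is a positive definite linear
system. If its condition number is $\kappa$, then the conjugate gradient method
(CG) gains a digit every $O(\sqrt\kappa)$ steps. For large $n$, however, only
matrices of low rank can be stored. The CG iterates may have a much larger
numerical rank than $X$, and the classical estimate does not apply once they are
truncated. The question of this paper is whether the rate of CG can be attained
while working only at the numerical rank of the \emph{solution}. We show that it
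can, up to a factor $\kappa^{o(1)}$ and logarithms, if the numerical rank is
taken at a tolerance that is smaller than the target by a power of the condition
number.

\subsection{Related work}
For the standard Lyapunov equation, $\Pi=0$, Galerkin projection onto a Krylov
subspace converges at a rate of CG type \cite{SimonciniDruskin}, and the
dimension grows linearly with the number of steps. For $\Pi\ne0$ the
corresponding space is generated by all products of $A,N_1,\dots,N_m$, and its
dimension can grow exponentially. The solution nevertheless often has a low
numerical rank; see \cite{BennerBreiten13,Jarlebring} for sufficient conditions
and \cite{Simoncini26} for a recent survey.

One group of solvers combines CG or other Krylov methods with truncation
\cite{KressnerTobler,BennerBreiten13}. The effect of truncation is analyzed in
\cite{PalittaKurschner,SimonciniHao}, and the rank growth of CG for the standard
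equation in \cite{LungovaPlesinger}. The subspace CG method of \cite{SSCG} is
designed to make better use of the low-rank factors, and its authors leave the
analysis of the intermediate ranks open. A second group starts from the
fixed-point iteration $\Lop(X_{k+1})=-\Pi(X_k)-BB^T$ \cite{Damm,Shank}, which
takes $O(1/(1-\rho))$ steps per digit and can be combined with extrapolation
\cite{RRE}. Rigorous rank bounds in terms of the solution are available for
Richardson iterations with recompression or soft thresholding
\cite{BachmayrDahmen,BachmayrSchneider}. They apply to general positive definite
operators, and the underlying iteration takes $O(\kappa)$ steps per digit. We
know of no earlier method for \eqref{eq:main}--\eqref{eq:assume} that is proved
to work at the numerical rank of $X$ with an exponent of $\kappa$, or of
$1/(1-\rho)$, below one.

Our starting point is a third group of methods. Kressner and Sirkovi\'c
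\cite{KressnerSirkovic} compute rank-one updates with an alternating linear
scheme (ALS), and prove that the residuals remain positive semidefinite for the
symmetric Lyapunov equation. Breiten and Ringh \cite{BreitenRingh} extend this
to \eqref{eq:main}. They also identify ALS with the bilinear iterative rational
Krylov algorithm (BIRKA) \cite{BennerBreiten12,FlaggGugercin} of order one, and
they bound the $\mathcal H_2$-error of a projected system by the error in the
energy norm. Section~\ref{sect:restore} builds on these three observations.

A related question, with sparsity in place of rank, has recently seen much
progress for PageRank and M-matrices \cite{MartinezRubio,Cui,Zhou}. There,
restricting the system to a set of coordinates automatically gives a lower bound
for the solution. A Galerkin approximation to \eqref{eq:main} has no such
property in general, and we need a substitute for it.

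\subsection{Outline and summary of contributions}
Section~\ref{sect:prel} fixes the cost model and collects order properties. In
Section~\ref{sect:restore} we show that one inexact BIRKA step turns any
positive semidefinite approximation of rank $r$ into one whose residual is
positive semidefinite, up to a prescribed perturbation. The rank does not
increase, and the energy error increases by an arbitrarily small amount. In
Section~\ref{sect:iteration} this step is inserted in an accelerated multilevel
iteration. The solutions of all subproblems are then essentially bounded by $X$
in the semidefinite order, so that they can all be truncated to the same rank.
This gives the main result, Theorem~\ref{thm:main}. Section~\ref{sect:lower}
contains the lower bound, and Section~\ref{sect:concl} the conclusions. The
results concern complexity in exact arithmetic. The constants are large, and we
do not claim that the iteration is competitive in practice as it stands.

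\section{Preliminaries}\label{sect:prel}
\subsection{Energy norm and cost model}
We write $\preceq$ for the semidefinite order of matrices, and $\le$ for that of
self-adjoint operators acting on matrices. The norm $\|\cdot\|$ is the spectral
norm. Let $\M:=-\Lop-\Pi$, so that $\M(X)=BB^T$. By \eqref{eq:assume},
\[
(1-\rho)(-\Lop)\le\M\le(1+\rho)(-\Lop).
\]
Hence $\|Y\|_\M^2:=\langle Y,\M(Y)\rangle$ defines the \emph{energy norm}. The
best approximation error of rank $r$ is denoted by
\[
\tau_r(Y):=\min_{\rank Z\le r}\|Y-Z\|_F .
\]

\begin{definition}[Products and shifted solves]
A \emph{product} is the computation of $Av,N_1v,\dots,N_mv$ for one
$v\in\RR^n$. A \emph{shifted solve} is the computation of $(A-\sigma I)^{-1}v$
for one $v\in\RR^n$ and one $\sigma>0$. All other work is counted in arithmetic
operations, with dense eigenvalue decompositions at their usual cubic cost.
\end{definition}

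\begin{definition}[The two variants]\label{def:variants}
We choose a matrix $P$ and numbers $\kappa\ge16$, $\kappa_P\ge1$ in one of two
ways:
\begin{itemize}
\item[(a)] with shifted solves: $P=-A$, $\kappa\ge1/(1-\rho)$, and
$\kappa_P\ge\|A\|\|A^{-1}\|$;
\item[(b)] without shifted solves: $P=\|A\|I$,
$\kappa\ge\|\Lop\|\|\M^{-1}\|$, and $\kappa_P=1$.
\end{itemize}
The numbers $\|A\|$, $\kappa$ and $\kappa_P$ are assumed to be known. We set
$\Pop(Y):=PY+YP$ and $\chi:=\kappa\kappa_P$.
\end{definition}

In both variants $\kappa^{-1}\Pop\le\M\le2\Pop$. By scaling the equation and the
unknown we assume, in the algorithms and their analysis, that
\begin{equation}\label{eq:normal}
\|A\|=1,\qquad \|BB^T\|_F=1 .
\end{equation}
The eigenvalues of $\M$ then lie in $[2/\chi,4]$. Thus $\|X\|_F\le\chi/2$ and
$\|X\|_\M\ge1/2$.

\subsection{A hierarchy of generalized Lyapunov operators}
Let $q\ge2$ be an integer, and let $J$ be the smallest integer with
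$q^{2J}\ge\kappa$. For $j=0,\dots,J$ define
\[
\mu_j:=q^{-2j}-q^{-2J},\qquad \M_j:=\M+\mu_j\Pop,\qquad
\langle Y,Z\rangle_j:=\langle Y,\M_j(Z)\rangle,
\]
with the induced norm $\|\cdot\|_j$. The operator $\M_j$ is obtained from $\M$
by replacing $A$ with $A_j:=A-\mu_jP$, and $\M_J=\M$. Since
$\M\ge q^{-2J}\Pop$ and $\M_{j-1}-\M_j=(q^2-1)q^{-2j}\Pop$, we have
\begin{gather}
q^{-2j}\Pop\le\M_j\le3\Pop,\qquad
\frac2\chi\|Y\|_F^2\le\|Y\|_j^2\le6\|Y\|_F^2,\label{eq:equiv}\\
\M_j\le\M_{j-1}\le q^2\M_j\qquad(j\ge1).\label{eq:levels}
\end{gather}
The first part of the next lemma is well known, cf.\ \cite{Damm}.

\begin{lemma}\label{lem:positive}
Let $\mathcal G(Y)=-A'Y-YA'-\sum_iN_i'YN_i'^T$, with $A'$ symmetric, be a
self-adjoint and positive definite operator. Then $C\succeq0$ implies
$\mathcal G^{-1}(C)\succeq0$, and $C\succ0$ implies
$\mathcal G^{-1}(C)\succ0$. Moreover, if $C\succeq0$ and $j\ge1$, then
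$\M_{j-1}^{-1}(C)\preceq\M_j^{-1}(C)$.
\end{lemma}
\begin{proof}
The matrix $G=\mathcal G^{-1}(C)$ is symmetric, since $\mathcal G$ commutes with
transposition. Write $G=G_+-G_-$ with $G_\pm\succeq0$ and $G_+G_-=0$. Then
\[
0\le\langle G_-,C\rangle
=-\sum_i\langle G_-,N_i'G_+N_i'^T\rangle-\langle G_-,\mathcal G(G_-)\rangle
\le-\langle G_-,\mathcal G(G_-)\rangle,
\]
so $G_-=0$. If $Gv=0$, then $v^TCv=-\sum_iv^TN_i'GN_i'^Tv\le0$, which gives the
strict version.

For the last claim let $G=\M_{j-1}^{-1}(C)\succeq0$. In variant (a) we have
$(1+\mu_{j-1})\Pop(G)=C+\Pi(G)$, and in variant (b) we have $\Pop(G)=2G$. In
both cases $\Pop(G)\succeq0$. Hence
$\M_j(\M_j^{-1}(C)-G)=(\mu_{j-1}-\mu_j)\Pop(G)\succeq0$, and the first part
applies.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $0\preceq T\preceq T'$, and let $Q$ be an orthogonal projector of rank
$n-r$. Then $\tau_r(T)\le\|QTQ\|_F\le\|QT'Q\|_F$. In particular,
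$\tau_r(T)\le\tau_r(T')$.
\end{lemma}
\begin{proof}
With eigenvalues in decreasing order, interlacing and monotonicity give
$0\le\lambda_{r+i}(T)\le\lambda_i(QTQ)\le\lambda_i(QT'Q)$ for $i\le n-r$. For
the last claim, let $Q$ annihilate $r$ dominant eigenvectors of $T'$.
\end{proof}

\section{Restoring a semidefinite residual with one BIRKA step}\label{sect:restore}
Fix a rank $r\le n$, a tolerance $\eta\in(0,1]$, and
\begin{equation}\label{eq:delta}
\delta:=\frac{\eta^2}{10(J+1)r\chi^2}.
\end{equation}
Consider an equation $\M_j(G)=C$ with $C\succeq0$. For a matrix $V$ with
orthonormal columns let $\hat A=V^TA_jV$ and $\hat N_i=V^TN_iV$. As in
\cite[Section~3.2]{BreitenRingh}, we use the one-sided and two-sided projections
\begin{align*}
\Mt(Y)&:=\M_j(YV^T)V=-A_jY-Y\hat A-\sum_{i=1}^mN_iY\hat N_i^T,\\
\Mh(\hat G)&:=V^T\M_j(V\hat GV^T)V
=-\hat A\hat G-\hat G\hat A-\sum_{i=1}^m\hat N_i\hat G\hat N_i^T .
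\end{align*}
They are compressions of $\M_j$, and hence self-adjoint and positive definite.
The equation $\Mt(Y)=CV$ is the one solved in a step of BIRKA. Its unknown has
only as many columns as $V$, so CG can be applied to it without any truncation.
Algorithm~\ref{alg:restore} combines its solution with that of the projected
equation. For $\Pi=0$, approximations of the form $Y\hat G^{-1}Y^T$ occur in the
connection between ADI and pseudo-optimal model reduction \cite{WolfPanzer}.

\begin{algorithm}[ht]
\caption{$(Z,R)=\Restore_j(C,T)$, for $C\succeq0$ and $T\succeq0$}
\label{alg:restore}
\DontPrintSemicolon
\lIf{$T=0$}{\Return $(0,C)$}
Let $V$ contain orthonormal eigenvectors for the $\min\{r,\rank T\}$ largest
eigenvalues of $T$\;
Compute $Y$ such that $\Xi:=CV-\Mt(Y)$ satisfies $\|\Xi\|_F\le\delta$\;
Compute a symmetric $\hat G$ such that
$\|V^TCV+2\delta I-\Mh(\hat G)\|_F\le\delta$\;
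\Return $Z=Y\hat G^{-1}Y^T$ and $R=C-\M_j(Z)+\Theta$, where
$\Theta=\delta^{-1}\Xi\Xi^T$\;
\end{algorithm}

The following result holds for every $V$. Unlike the corresponding statement for
ALS, it requires no stationarity.

\begin{proposition}\label{prop:restore}
Let $C,T\succeq0$ and $G=\M_j^{-1}(C)$. Then Algorithm~\ref{alg:restore} is well
defined, and
\begin{equation}\label{eq:pair}
Z\succeq0,\qquad \rank Z\le r,\qquad
R=C-\M_j(Z)+\Theta\succeq0,\qquad \|\Theta\|_F\le\delta .
\end{equation}
If in addition $\|G\|_F\le\chi$, then
\begin{equation}\label{eq:restore}
\|G-Z\|_j\le\|G-T\|_j+\sqrt6\,\tau_r(T)+\eta .
\end{equation}
\end{proposition}
\begin{proof}
The case $T=0$ is trivial, with $\Theta=0$. Otherwise
$\Mh(\hat G)=V^TCV+\Lambda$ with $\delta I\preceq\Lambda\preceq3\delta I$, and
thus $\hat G\succ0$ by Lemma~\ref{lem:positive}. This gives the claims about
$Z$, and $\|\Theta\|_F\le\|\Xi\|_F^2/\delta\le\delta$.

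Let $W=Y\hat G^{-1}$ and $F_i=N_iW-W\hat N_i$, so that $Y=W\hat G$ and
$Z=W\hat GW^T$. Expanding the left-hand side below, the terms with $\hat A$
cancel and we obtain
\[
\Mt(Y)W^T+W\Mt(Y)^T-W\Mh(\hat G)W^T=\M_j(Z)+\sum_{i=1}^mF_i\hat GF_i^T .
\]
We insert $\Mt(Y)=CV-\Xi$ and $\Mh(\hat G)=V^TCV+\Lambda$, and complete the
squares:
\begin{align*}
R={}&(I-WV^T)C(I-WV^T)^T+\sum_{i=1}^mF_i\hat GF_i^T\\
&+\delta^{-1}(\Xi+\delta W)(\Xi+\delta W)^T+W(\Lambda-\delta I)W^T .
\end{align*}
Every term is positive semidefinite, which proves \eqref{eq:pair}.

For the error bound let $Y_0=\Mt^{-1}(CV)$ and
$\hat G_0=\Mh^{-1}(V^TCV)\succeq0$. Then $Y_0V^T$ and $V\hat G_0V^T$ are the
$\langle\cdot,\cdot\rangle_j$-orthogonal projections of $G$ onto the spaces of
all matrices $Y'V^T$ and $VG'V^T$, respectively. The second space lies in the
first. Therefore
\[
g:=\|V\hat G_0V^T\|_j^2=\langle V^TCV,\hat G_0\rangle
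\le\langle CV,Y_0\rangle=\|Y_0V^T\|_j^2\le\|G\|_j^2\le6\chi^2 .
\]
By \eqref{eq:equiv}, both $\|Y_0\|_F$ and $\|\hat G_0\|_F$ are at most
$\sqrt3\chi^{3/2}$. From $\langle C,(W-V)\hat G(W-V)^T\rangle\ge0$ and the
self-adjointness of $\Mt$ and $\Mh$ we get
\begin{align*}
\langle C,Z\rangle&\ge2\langle CV,Y\rangle-\langle V^TCV,\hat G\rangle
=2\langle Y_0,CV-\Xi\rangle-\langle\hat G_0,V^TCV+\Lambda\rangle\\
&\ge g-2\delta\|Y_0\|_F-3\delta\sqrt r\,\|\hat G_0\|_F .
\end{align*}
By \eqref{eq:pair} and Lemma~\ref{lem:positive} we have
$0\preceq Z\preceq G+\M_j^{-1}(\Theta)$, so
$\|Z\|_F\le\chi+\chi\delta/2\le\chi^{3/2}$. Since $\langle Z,R\rangle\ge0$, it
follows that
\begin{align*}
\|G-Z\|_j^2&=\|G\|_j^2-\langle C,Z\rangle-\langle Z,R-\Theta\rangle\\
&\le\|G\|_j^2-g+\delta\chi^{3/2}\bigl(2\sqrt3+3\sqrt{3r}+1\bigr)
\le\|G-V\hat G_0V^T\|_j^2+\eta^2 .
\end{align*}
The truncation $T_r=VV^TTVV^T$ belongs to the second space above. Hence
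$\|G-V\hat G_0V^T\|_j\le\|G-T_r\|_j\le\|G-T\|_j+\sqrt6\,\tau_r(T)$, and
\eqref{eq:restore} follows.
\end{proof}

\begin{lemma}\label{lem:cg}
If $\|G\|_F\le\chi$, then $Y$ and $\hat G$ in Algorithm~\ref{alg:restore} can be
computed in $O(q^j\log(\chi/\delta))$ steps of preconditioned CG. Each step uses
at most $r$ products, at most $r$ shifted solves in variant (a) and none in
variant (b), and $O(nmr^2)$ other operations.
\end{lemma}
\begin{proof}
Let $\hat P=V^TPV$. We start from zero and use the preconditioners
$Y\mapsto PY+Y\hat P$ and $\hat G\mapsto\hat P\hat G+\hat G\hat P$. Once
$\hat P$ is diagonalized, the first is inverted by at most $r$ solves with
shifts of $P$, and the second entrywise. The iterates for $\hat G$ are
symmetric. By \eqref{eq:equiv} the preconditioned condition numbers are at most
$3q^{2j}$, the initial energy errors are at most $3\chi$, and the norm of a
residual is at most $\sqrt6$ times the energy error. For condition number $c$,
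$k$ steps of CG multiply the energy error by at most
$2((\sqrt c-1)/(\sqrt c+1))^k$, see \cite{Saad}. The claim follows.
\end{proof}

\section{A multilevel residual-based iteration}\label{sect:iteration}
\subsection{Suggested iteration}
We solve equations with $\M_j$ by using $\M_{j-1}$ as a preconditioner. By
\eqref{eq:levels}, a plain residual correction needs $O(q^2)$ applications of
the preconditioner to halve the error. We reduce this to $O(q)$ by keeping the
residual almost orthogonal to the sum of the previous corrections. This
mechanism goes back to Nemirovski, see \cite{NemirovskyYudin,Narkiss}. Its
advantage here is that it tolerates any modification of the iterate that does
not increase the error, and thus it can be combined with
Algorithm~\ref{alg:restore}. Recursions with a few accelerated steps per level
are known from multilevel preconditioning \cite{AxelssonVassilevski}, and
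acceleration through regularized subproblems from, e.g., \cite{Catalyst}.

On level $0$ we use one sweep of low-rank ADI \cite{Penzl}. Let
$i_*=\lceil\log_4\kappa_P\rceil$, $\sigma_i=4^{-i}$, $\varphi_0=1$, and
$\varphi_{i+1}(z)=\varphi_i(z)(z-\sigma_i)/(z+\sigma_i)$. With
$\varphi=\varphi_{i_*+1}$, a telescoping sum shows that
\begin{equation}\label{eq:adi}
\begin{aligned}
\Psi(C)&:=\sum_{i=0}^{i_*}2\sigma_i(P+\sigma_iI)^{-1}\varphi_i(P)\,C\,
\varphi_i(P)(P+\sigma_iI)^{-1}\\
&\phantom{:}=\Pop^{-1}(C)-\varphi(P)\,\Pop^{-1}(C)\,\varphi(P).
\end{aligned}
\end{equation}
Every eigenvalue of $P$ is within a factor $2$ of some $\sigma_i$, and hence
$\|\varphi(P)\|\le1/3$. In variant (b) we simply have $\Psi(C)=C/2$.

The iteration consists of Algorithms~\ref{alg:solve} and~\ref{alg:cycle}, with
\[
K:=16q,\qquad \ell_0:=\lceil\log(22K)/\log(3/2)\rceil .
\]
The approximation to $X$ is $\hat X=\Solve_J(BB^T,\ell)$, for a suitable $\ell$.
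In what follows, a \emph{call} means a call that occurs during this computation.

\begin{algorithm}[ht]
\caption{$Z=\Solve_j(C,\ell)$}\label{alg:solve}
\DontPrintSemicolon
$(Z,R)=(0,C)$\;
\For{$k=1,\dots,\ell$}{
$(Z,R)=\Restore_j\bigl(C,\,Z+\Cycle_j(R)\bigr)$\;}
\Return $Z$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$Z=\Cycle_j(C)$}\label{alg:cycle}
\DontPrintSemicolon
\lIf{$j=0$}{\Return the first output of $\Restore_0(C,\Psi(C)/2)$}
$(Z,R)=(0,C)$ and $S=0$\;
\For{$k=1,\dots,K$}{
$D=\Solve_{j-1}(R,\ell_0)$ and $S=S+D$\;
$(Z^{(0)},R^{(0)})=\Restore_j(C,Z+D)$\;
\For{$i=0,\dots,K^2-1$}{
$a_i=\langle C-\M_j(Z^{(i)}),S\rangle$\;
Let $t_i$ maximize $2ta_i-t^2\|S\|_j^2$ over $t\in[0,1]$\;
$(Z^{(i+1)},R^{(i+1)})=\Restore_j(C,Z^{(i)}+t_iS)$\;}
$(Z,R)=(Z^{(i)},R^{(i)})$ for an index $i<K^2$ with smallest $a_i$\;}
\Return $Z$\;
\end{algorithm}

The inner loop of Algorithm~\ref{alg:cycle} is needed because $\Restore$ may
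destroy the orthogonality gained by a line search. This loop makes no recursive
calls, so its length enters the total cost only once, and not once per level.

\subsection{The numerical rank of the subproblems}
Let $Q$ be the orthogonal projector of rank $n-r$ that annihilates $r$ dominant
eigenvectors of $X$. It is used only in the analysis. Set
\[
\tau:=\tau_r(X)+\eta .
\]

\begin{lemma}\label{lem:dominated}
In every call on level $j$ we have $C\succeq0$, and $G=\M_j^{-1}(C)$ satisfies
$\|G\|_F\le\chi$ and $\tau_r(G)\le\tau$. In every call of $\Restore$ we have
$T\succeq0$, and the output satisfies $\|QZQ\|_F\le\tau$.
\end{lemma}
\begin{proof}
We argue by induction over the calls. Each matrix $T$ is either $\Psi(C)/2$ or a
nonnegative combination of earlier outputs $Z$, so $T\succeq0$. Assign the depth
$2(J-j)$ to $\Solve_j$ and the depth $2(J-j)+1$ to $\Cycle_j$. We claim that at
depth $d$,
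\[
C\succeq0\quad\text{and}\quad 0\preceq G\preceq X+\Delta
\quad\text{for a symmetric $\Delta$ with }\|\Delta\|_F\le d\chi\delta/2 .
\]
This is clear for $d=0$. Suppose that it holds in some call, and let $(Z,R)$ be
either $(0,C)$ or an output of $\Restore_j(C,\cdot)$. By \eqref{eq:pair},
\[
Z+\M_j^{-1}(R)=G+\M_j^{-1}(\Theta)\preceq X+\Delta',\qquad
\|\Delta'\|_F\le(d+1)\chi\delta/2,
\]
where $\Delta'=\Delta+\M_j^{-1}(\Theta)$. Both terms on the left are positive
semidefinite, so each of them is bounded by $X+\Delta'$. By
Lemma~\ref{lem:positive}, so is $\M_{j-1}^{-1}(R)$ if $j\ge1$. This proves the
claim at depth $d+1$.

Since $d+1\le2J+2$, all the matrices $\Delta$ and $\Delta'$ have Frobenius norm
at most $(J+1)\chi\delta\le\eta$. The assertions now follow from
$\|X\|_F\le\chi/2$, $\|QXQ\|_F=\tau_r(X)$ and Lemma~\ref{lem:tail}.
\end{proof}

We record two consequences. Suppose that $T$ is a combination of outputs $Z$
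with nonnegative coefficients of sum at most $w$, where $w\ge1$. Then
$\tau_r(T)\le\|QTQ\|_F\le w\tau$, and \eqref{eq:restore} shows that the output
of $\Restore_j(C,T)$ satisfies
\begin{equation}\label{eq:loss}
\|G-Z\|_j\le\|G-T\|_j+4w\tau .
\end{equation}
Furthermore, by \eqref{eq:equiv} and \eqref{eq:delta}, the perturbation in
\eqref{eq:pair} satisfies
\begin{equation}\label{eq:theta}
\|\M_i^{-1}(\Theta)\|_i\le\sqrt{\chi/2}\,\delta\le\tau,\qquad i=0,\dots,J .
\end{equation}

\subsection{Convergence}
\begin{lemma}\label{lem:base}
Every call of $\Cycle_0$ satisfies
$\|G-\Cycle_0(C)\|_0\le\frac23\|G\|_0+4\tau$.
\end{lemma}
\begin{proof}
Let $T=\Psi(C)/2$. By \eqref{eq:adi} the operator $\Psi$ is self-adjoint, with
$\frac89\Pop^{-1}\le\Psi\le\frac{10}9\Pop^{-1}$. Since $\Pop\le\M_0\le3\Pop$,
the eigenvalues of $\frac12\Psi\M_0$ lie in $[4/9,5/3]$. This operator is
self-adjoint for $\langle\cdot,\cdot\rangle_0$, and thus
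$\|G-T\|_0\le\frac23\|G\|_0$. In view of \eqref{eq:restore} and
Lemma~\ref{lem:dominated}, it remains to show that $\tau_r(T)\le\tau_r(G)$.

In variant (a), $C\preceq C+\Pi(G)=(1+\mu_0)\Pop(G)$. By
Lemma~\ref{lem:positive}, applied to $\Pop$, and by \eqref{eq:adi}, we get
$0\preceq T\preceq\frac12\Pop^{-1}(C)\preceq G$, and Lemma~\ref{lem:tail}
applies. In variant (b), $0\preceq T=C/4\preceq-(A_0G+GA_0)/4$ and
$\|A_0\|\le2$. If $Q'$ is the orthogonal projector of rank $n-r$ that
annihilates $r$ dominant eigenvectors of $G$, then Lemma~\ref{lem:tail} gives
$\tau_r(T)\le\frac12\|A_0\|\|GQ'\|_F\le\tau_r(G)$.
\end{proof}

\begin{proposition}\label{prop:convergence}
Let $\nu_j:=5K^3(100K)^j\tau$. With $G=\M_j^{-1}(C)$, the calls on level $j$
satisfy
\begin{align}
\|G-\Cycle_j(C)\|_j&\le\tfrac23\|G\|_j+\nu_j,\label{eq:cycle}\\
\|G-\Solve_j(C,\ell)\|_j&\le\left(\tfrac23\right)^\ell\|G\|_j+4\nu_j .
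\label{eq:solve}
\end{align}
\end{proposition}
\begin{proof}
We first show that \eqref{eq:cycle} implies \eqref{eq:solve} on the same level.
In Algorithm~\ref{alg:solve} we have $G-Z=\M_j^{-1}(R-\Theta)$. If
$x=\|G-Z\|_j$, then by \eqref{eq:theta}, \eqref{eq:cycle}, and \eqref{eq:loss}
with $w=2$, the next error is at most
\[
\tau+\tfrac23(x+\tau)+\nu_j+8\tau\le\tfrac23x+\nu_j+10\tau .
\]
Summing the geometric series gives \eqref{eq:solve}, because
$3\nu_j+30\tau\le4\nu_j$.

Lemma~\ref{lem:base} gives \eqref{eq:cycle} for $j=0$. Now let $j\ge1$, assume
\eqref{eq:solve} on level $j-1$, and consider a call of $\Cycle_j$. Let $Z_k$,
$R_k$, $\Theta_k$ and $S_k$ be the values at the start of round $k$, and let
$D_k$ be the correction computed in that round. Thus $Z_1=S_1=0$,
$S_{k+1}=S_k+D_k$, and $Z_{K+1}$ is returned. The error and the exact correction
are
\[
E_k:=G-Z_k,\qquad G_k:=\M_{j-1}^{-1}(\M_j(E_k)).
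\]
For every matrix $Y$ we have
\begin{equation}\label{eq:riesz}
\langle G_k,Y\rangle_{j-1}=\langle E_k,Y\rangle_j .
\end{equation}
Taking $Y=G_k$ and using $\|G_k\|_j\le\|G_k\|_{j-1}$ gives
\begin{equation}\label{eq:exact}
\|E_k-G_k\|_j^2\le\|E_k\|_j^2-\|G_k\|_{j-1}^2 .
\end{equation}
We set
\[
e:=\max\{\|G\|_j,\nu_j\},\qquad b:=\frac e{10K},\qquad
\beta:=\frac b2+4\nu_{j-1}+2\tau,\qquad \zeta:=4(K+1)\tau .
\]
Since $K\ge32$, we have $2\tau+(K^2+1)\zeta\le5K^3\tau\le\nu_{j-1}$. Moreover,
$5\nu_{j-1}=\nu_j/(20K)\le b/2$. Hence
\begin{equation}\label{eq:budget}
\beta+(K^2+1)\zeta\le b .
\end{equation}

\emph{Descent.} We show by induction that $\|E_k\|_j\le e+(k-1)b$, which is at
most $1.1e$ for $k\le K+1$. Assume this for some $k\le K$. By \eqref{eq:exact},
$\|G_k\|_{j-1}\le1.1e$. The exact solution of the inner problem is
$\M_{j-1}^{-1}(R_k)=G_k+\M_{j-1}^{-1}(\Theta_k)$. Thus \eqref{eq:solve},
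\eqref{eq:theta} and the choice of $\ell_0$ give
\begin{equation}\label{eq:inner}
\|D_k-G_k\|_{j-1}\le\frac{1.1e+\tau}{22K}+4\nu_{j-1}+\tau\le\beta\le b .
\end{equation}
In round $k$ let $x_i=\|G-Z^{(i)}\|_j$ and
$g_i=2t_ia_i-t_i^2\|S_{k+1}\|_j^2\ge0$. Then
$\|G-Z^{(i)}-t_iS_{k+1}\|_j^2=x_i^2-g_i$. Using \eqref{eq:exact},
\eqref{eq:inner}, and \eqref{eq:loss} with $w=K+1$, we obtain
\begin{equation}\label{eq:steps}
x_0\le\bigl(\|E_k\|_j^2-\|G_k\|_{j-1}^2\bigr)^{1/2}+\beta+\zeta,\qquad
x_{i+1}\le(x_i^2-g_i)^{1/2}+\zeta .
\end{equation}
By \eqref{eq:budget} it follows that, for $i=0,\dots,K^2$,
\begin{equation}\label{eq:descent}
x_i\le\bigl(\|E_k\|_j^2-\|G_k\|_{j-1}^2\bigr)^{1/2}+b\le e+kb .
\end{equation}
Since $\|E_{k+1}\|_j$ is one of the $x_i$, the induction is complete.

For nonnegative numbers with $x\le y+c$ and $x\le1.1e$ we have
$x^2\le y^2+2.2ec$. Applying this to \eqref{eq:descent} and summing over $k$
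gives $\sum_k\|G_k\|_{j-1}^2\le e^2+2.2eKb=1.22e^2$. Together with
\eqref{eq:inner}, this yields
\begin{equation}\label{eq:squares}
\sum_{k=1}^K\|D_k\|_{j-1}^2\le\bigl(\sqrt{1.22}\,e+\sqrt K\,b\bigr)^2\le1.5e^2 .
\end{equation}

\emph{Approximate orthogonality.} The same argument, applied to the second
inequality in \eqref{eq:steps}, gives
$\sum_{i<K^2}g_i\le(1.1e)^2+2.2eK^2\zeta\le2e^2$. The selected iterate has
$\langle E_{k+1},S_{k+1}\rangle_j=\min_ia_i$. By comparison with $t=1/K$, each
of the $K^2$ numbers $g_i$ is at least
$2\langle E_{k+1},S_{k+1}\rangle_j/K-\|S_{k+1}\|_j^2/K^2$. As $S_1=0$, we
conclude that
\begin{equation}\label{eq:orth}
2\langle E_k,S_k\rangle_j\le\frac{\|S_k\|_j^2+2e^2}K,\qquad k=1,\dots,K .
\end{equation}

\emph{The sum of the corrections.} By \eqref{eq:riesz} and \eqref{eq:inner},
\[
\|S_{k+1}\|_{j-1}^2\le\|S_k\|_{j-1}^2+2\langle E_k,S_k\rangle_j
+2b\|S_k\|_{j-1}+\|D_k\|_{j-1}^2 .
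\]
We insert \eqref{eq:orth}, $\|S_k\|_j\le\|S_k\|_{j-1}$, and
$2b\|S_k\|_{j-1}\le(\|S_k\|_{j-1}^2+e^2)/(10K)$ to get
\[
\|S_{k+1}\|_{j-1}^2\le\Bigl(1+\frac{1.1}K\Bigr)\|S_k\|_{j-1}^2
+\frac{2.1e^2}K+\|D_k\|_{j-1}^2 .
\]
With \eqref{eq:squares} this gives
$\|S_{K+1}\|_{j-1}^2\le3.6\exp(1.1)\,e^2\le(3.3e)^2$. Hence, by
\eqref{eq:inner},
\begin{equation}\label{eq:sum}
\Bigl\|\sum_{k=1}^KG_k\Bigr\|_{j-1}\le3.3e+Kb=3.4e .
\end{equation}

\emph{Conclusion.} Since $R_k,Z_k\succeq0$ and $\|Z_k\|_j\le2.1e$, the bounds
\eqref{eq:theta} and $\tau\le b$ show that
\[
\langle E_k,Z_k\rangle_j=\langle R_k,Z_k\rangle-\langle\Theta_k,Z_k\rangle
\ge-2.1eb .
\]
Thus $\|E_k\|_j^2=\langle E_k,G-Z_k\rangle_j\le\langle G_k,G\rangle_{j-1}+2.1eb$
by \eqref{eq:riesz}. From \eqref{eq:levels} we have $\|G\|_{j-1}\le qe$, and
with \eqref{eq:sum} we arrive at
\[
\sum_{k=1}^K\|E_k\|_j^2\le3.4qe^2+0.21e^2\le4qe^2=\frac{Ke^2}4 .
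\]
Consequently $\|E_k\|_j\le e/2$ for some $k\le K$. By \eqref{eq:descent} the
error grows by at most $b$ in each later round. Hence
$\|E_{K+1}\|_j\le0.6e\le\frac23\|G\|_j+\nu_j$, which is \eqref{eq:cycle}.
\end{proof}

\subsection{Complexity}
We can now state the main result, without the normalization \eqref{eq:normal}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Consider
\eqref{eq:main} under the assumptions \eqref{eq:assume}, in either variant of
Definition~\ref{def:variants}. Let $1\le r\le n$ and $0<\varepsilon\le1/2$, and
set
\[
\omega:=\exp\bigl(c\sqrt{\log\kappa\,\log\log\kappa}\bigr),\quad
\mathcal N:=\omega\sqrt\kappa\,\log\frac1\varepsilon\,
\log\frac{r\kappa\kappa_P}\varepsilon,\quad
s:=(p+mr)\log(2\kappa_P).
\]
Then, for the parameters $q$, $\eta$, $\ell$ given in the proof and in exact
arithmetic, the iteration returns $\hat X\succeq0$ with $\rank\hat X\le r$ and
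\begin{equation}\label{eq:final}
\|X-\hat X\|_\M\le\varepsilon\|X\|_\M+\omega\sqrt{\kappa\|A\|}\;\tau_r(X).
\end{equation}
It uses at most $r\mathcal N$ products, at most $s\mathcal N$ shifted solves in
variant (a) and none in variant (b), and at most $ns^2\mathcal N$ other
arithmetic operations. Apart from what the products and solves themselves
require, it stores at most $\omega ns$ numbers.
\end{theorem}
\begin{proof}
The inequality \eqref{eq:final} is invariant under scaling, so we may assume
\eqref{eq:normal}. Let $L=\sqrt{\log\kappa\log\log\kappa}$, and choose
\[
q=\lceil\exp L\rceil,\qquad \Gamma=20K^3(100K)^J,\qquad
\eta=\frac\varepsilon{4\Gamma},\qquad
\ell=\Bigl\lceil\frac{\log(2/\varepsilon)}{\log(3/2)}\Bigr\rceil .
\]
By \eqref{eq:solve} and $\|X\|_\M\ge1/2$,
\[
\|X-\hat X\|_\M\le\frac\varepsilon2\|X\|_\M+\Gamma(\tau_r(X)+\eta)
\le\varepsilon\|X\|_\M+\Gamma\tau_r(X).
\]
We have $q^J\le q\sqrt\kappa$, $J\le1+(\log\kappa)/(2L)$, and
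$\ell_0=O(\log\kappa)$. Therefore $K$, $1600^J$ and $(16\ell_0)^J$ are all
bounded by $\exp(O(L))$. In particular $\Gamma\le\exp(O(L))\sqrt\kappa$, which
proves \eqref{eq:final}. It also follows that
$\log(\chi/\delta)=O(\log(r\chi/\varepsilon))$.

There are $\ell(K\ell_0)^{J-j}$ calls of $\Cycle_j$, and $O(K^3)$ times as many
calls of $\Restore_j$. By Lemmas~\ref{lem:cg} and~\ref{lem:dominated}, the total
number of calls and CG steps is bounded by a constant times
\[
\ell K^3\log\frac\chi\delta\,\sum_{j=0}^J(K\ell_0)^{J-j}q^j
\le2\ell K^3(16\ell_0)^Jq^J\log\frac\chi\delta
\le\exp(O(L))\sqrt\kappa\,\log\frac1\varepsilon\,\log\frac{r\chi}\varepsilon .
\]

It remains to bound the work per call outside CG. All symmetric $n\times n$
matrices are stored as $UHU^T$, with a factor $U$ and a block diagonal $H$.
Passing from $C$ to $R$ appends $Y$, $A_jY$, $N_1Y,\dots,N_mY$ and $\Xi$ to the
factor. Hence the factors of all $C$ and $R$ have at most $p+(2J+2)(m+3)r$
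columns. The factor of $\Psi(C)$ has $i_*+1$ times as many columns as that of
$C$, and in variant (a) each of them costs one shifted solve. The factor of $S$
has at most $Kr$ columns. Thus every factor has at most $\exp(O(L))s$ columns.

The projected matrices, the residual and the line search require $O(Kr)$
products per call of $\Restore$. Inner products, and the eigenvalue
decomposition of $T$ by a QR factorization of its factor, require at most
$\exp(O(L))ns^2$ operations. In the inner loop only the current and the best
pair are kept, so $O(J+1)$ factors are stored at any time. All the claims follow
for a sufficiently large $c$.
\end{proof}

\begin{corollary}\label{cor:frobenius}
Under the assumptions of Theorem~\ref{thm:main}, an approximation of rank at
most $r$ with
\[
\|X-\hat X\|_F\le\varepsilon\|X\|_F+\kappa^{1+o(1)}\sqrt{\kappa_P}\;\tau_r(X)
\]
can be computed with $r\kappa^{1/2+o(1)}\log^2(r\kappa_P/\varepsilon)$ products,
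and in variant (b) without shifted solves. The terms $o(1)$ depend only on
$\kappa$ and tend to zero as $\kappa\to\infty$.
\end{corollary}
\begin{proof}
Under \eqref{eq:normal} we have
$\sqrt{2/\chi}\,\|Y\|_F\le\|Y\|_\M\le2\|Y\|_F$. Apply the theorem with
$\varepsilon/\sqrt{2\chi}$ in place of $\varepsilon$.
\end{proof}

\begin{remark}[The factor in front of $\tau_r(X)$]
In variant (b) this factor is $\kappa^{1+o(1)}$. For comparison, the estimate
for the thresholded Richardson iteration in \cite[Lemma~4.1]{BachmayrSchneider}
has a factor of order $\kappa$ in front of the thresholding error. If
$\tau_r(X)/\|X\|_F$ decays like $\exp(-ar^\alpha)$, then a rank
$r=O(\log^{1/\alpha}(\chi/\varepsilon))$ compensates for it. For slow algebraic
decay the necessary increase of $r$ can outweigh the acceleration.
\end{remark}

\begin{remark}[Model reduction]
Let the $N_i$ be symmetric, let $\Sigma$ be the bilinear system with
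coefficients $A,N_i,B$ and output matrix $B^T$, and let $\hat\Sigma$ be its
orthogonal projection onto the range of $\hat X$. By
\cite[Section~3.2]{BreitenRingh}, $\|\Sigma-\hat\Sigma\|_{\mathcal H_2}$ is at
most the energy error of the Galerkin approximation in that space. That error is
at most $\|X-\hat X\|_\M$. Hence the right-hand side of \eqref{eq:final} also
bounds the $\mathcal H_2$-error of a reduced model of order at most $r$.
\end{remark}

\section{A lower bound on the number of products}\label{sect:lower}
For a single linear system, lower bounds of order $\sqrt\kappa$ are classical
\cite{NemirovskyYudin}; see \cite{Derezinski} for recent results. To assess
Theorem~\ref{thm:main} we also need the factor $r$, which we obtain by applying
the usual polynomial argument to a determinant.

\begin{definition}[Span method]
A \emph{span method} starts from the subspace $\mathcal K=\mathrm{range}(B)$. In
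each step it applies a product or a shifted solve to a vector in $\mathcal K$
and adds the results to $\mathcal K$. It returns a matrix $\hat X$ whose columns
lie in $\mathcal K$.
\end{definition}

Truncated CG, the residual-based rational Krylov method of \cite{BreitenRingh}
with real shifts, and the iteration of Section~\ref{sect:iteration} are span
methods. The definition places no limit on storage or on other computations.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge16$, $p\ge1$ and $0<\varepsilon\le\kappa^{-5}$. There is an
equation \eqref{eq:main} with $A=-I/2$, $m=1$, $N_1=N_1^T$,
$B\in\RR^{n\times p}$ and $\rho\le1-1/\kappa$ such that
\begin{itemize}
\item[(i)] $\tau_r(X)\le\varepsilon^2\|X\|_F$ for some
$r=O(p\log\kappa\log(1/\varepsilon))$;
\item[(ii)] every span method that achieves
$\|X-\hat X\|_F\le\varepsilon\|X\|_F$ uses at least
$\frac17p\sqrt\kappa\log(1/\varepsilon)$ products, and hence
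$\Omega(r\sqrt\kappa/\log\kappa)$ products.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\varrho=1-1/\kappa$, let $d\ge p\sqrt\kappa\log(1/\varepsilon)$ be an
integer, and let $x_i=\cos((2i-1)\pi/(2d))$ for $i=1,\dots,d$. We take
\[
N_1=N=\sqrt\varrho\,\diag(x_1,\dots,x_d)\otimes I_p,\qquad
B=d^{-1/2}(1,\dots,1)^T\otimes I_p .
\]
The equation reads $X-NXN=BB^T$, and $\|BB^T\|_F^2=p$.

The matrix $H=(I-N)(I+N)^{-1}$ is positive definite with condition number at
most $16\kappa^2$, and $HX+XH=2(I+N)^{-1}BB^T(I+N)^{-1}$. We apply
$t=\lceil\log(1/\varepsilon)\rceil$ ADI sweeps as in \eqref{eq:adi} to this
equation, with $H/\|H\|$ in place of $P$. The result has rank $O(pt\log\kappa)$,
and its error is at most $9^{-t}\|X\|_F\le\varepsilon^2\|X\|_F$. This proves
(i).

For (ii), let $k$ be the number of products. We may assume that $k+1<d$, since
the bound holds otherwise. Only multiplications by $N$ enlarge $\mathcal K$.
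Associate with a vector polynomial $f\in\RR[z]^p$ the vector with blocks
$d^{-1/2}f(x_i)$. Then the columns of $B$ correspond to constants, and $N$
corresponds to multiplication by $\sqrt\varrho\,z$. Thus $\mathcal K$ is spanned
by the columns of a $p\times(p+k)$ polynomial matrix $F$ with
$F(z)=E+zF(z)U$, where $E=[I_p,0]$ and $U$ is strictly upper triangular. In
other words, $F(z)=E(I-zU)^{-1}$, and its degree is at most $k$.

The block $(i,j)$ of $\hat X$ equals $d^{-1}F(x_i)C_j$ for some matrices $C_j$.
The corresponding block of the residual is $d^{-1}\Phi_j(x_i)$, where
\[
\Phi_j(z)=I_p-(1-\varrho x_jz)F(z)C_j .
\]
Gauss--Chebyshev quadrature is exact for $\|\Phi_j\|_F^2$, and so
\[
\epsilon_j^2:=\frac1{p\pi}\int_0^\pi\|\Phi_j(\cos\theta)\|_F^2\,d\theta
=\frac1{pd}\sum_{i=1}^d\|\Phi_j(x_i)\|_F^2 .
\]
The Frobenius norm of the residual is at most
$2\varepsilon\|X\|_F\le2\kappa\varepsilon\sqrt p$. Hence
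$d^{-1}\sum_j\epsilon_j^2\le4\kappa^2\varepsilon^2$. Since
$\cos\theta\ge\varrho$ for $0\le\theta\le\sqrt{2/\kappa}$, at least
$d\sqrt{2/\kappa}/\pi-1/2\ge d/(4\sqrt\kappa)$ nodes satisfy $x_j\ge\varrho$. We
fix one of them with $\epsilon_j^2\le16\kappa^{5/2}\varepsilon^2$.

By Sylvester's determinant identity and $\det(I-zU)=1$,
\[
h(z):=\det\Phi_j(z)=\det\bigl(I-zU-(1-\varrho x_jz)C_jE\bigr).
\]
Therefore $h$ has degree at most $p+k$. Moreover, $h(y)=1$ at the point
$y=1/(\varrho x_j)\in[\varrho^{-1},\varrho^{-2}]$. Writing $y=(w+w^{-1})/2$ with
$0<w<1$, we have
\[
\log\frac1w\le\sqrt{2(y-1)}\le\frac3{\sqrt\kappa},\qquad
\frac{1+w}{1-w}=\sqrt{\frac{y+1}{y-1}}\le\sqrt{2\kappa}.
\]
The function $u\mapsto u^{p+k}h((u+u^{-1})/2)$ is a polynomial, so the logarithm
of its modulus is subharmonic. Let $\pi_w$ be the Poisson measure of $w$ on the
unit circle. Its density with respect to normalized arc length is at most
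$(1+w)/(1-w)$. Using $|\det\Phi|\le(\|\Phi\|_F^2/p)^{p/2}$ and Jensen's
inequality, we find
\[
(p+k)\log w\le\int\log|h(\cos\theta)|\,d\pi_w(\theta)
\le\frac p2\log\bigl(\sqrt{2\kappa}\,\epsilon_j^2\bigr)
\le\frac p2\log(23\kappa^3\varepsilon^2)\le\frac p2\log\varepsilon .
\]
Thus $p+k\ge\frac16p\sqrt\kappa\log(1/\varepsilon)$. Since
$\sqrt\kappa\log(1/\varepsilon)\ge42$, assertion (ii) follows.
\end{proof}

For this equation the given $\kappa$ is admissible in both variants, with
$\kappa_P=1$. For large $\kappa$, assertion (i) shows that
Corollary~\ref{cor:frobenius}, used with the tolerance $\varepsilon/2$, attains
the accuracy required in (ii). Hence its number of products is optimal in the
worst case among span methods, up to a factor
$\kappa^{o(1)}\log^2(r/\varepsilon)$.

\section{Conclusions and outlooks}\label{sect:concl}
Under the assumptions \eqref{eq:assume}, we have shown that the generalized
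Lyapunov equation can be solved at almost the CG rate with approximations of a
fixed rank $r$. The attainable accuracy is a multiple of the best rank-$r$ error
of the solution, with a factor that is polynomial in the condition number. No
assumption on the ranks of intermediate quantities is needed. The reason is that
a semidefinite residual can be restored at any time, after which the remaining
error is essentially bounded by $X$ in the semidefinite order.

Several questions remain. We do not know whether the factor $\omega$, which
comes from the recursion, can be replaced by a power of $\log\kappa$, or how far
the factor in front of $\tau_r(X)$ can be reduced. The proof depends on
self-adjointness, on the sign of $\Pi$, and on the semidefiniteness of $BB^T$.
It makes no statement about general multi-term equations, or about truncated CG
itself. Finally, a practical version would require adaptive stopping of the
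loops and a rounding error analysis of Algorithm~\ref{alg:restore}.

\end{document}
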